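\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{What a Constant-Size Key Is Worth\\ Against a Reconstructing Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A secret key with only $k$ values can keep an eavesdropper from accurately reconstructing a long i.i.d.\ sequence. Schieler and Cuff showed that her expected distortion becomes maximal as $k\to\infty$, and left open the tradeoff at finite $k$. Here we determine that tradeoff for every $k$, for finite source alphabets, bounded distortion measures, and almost lossless communication at any rate above the entropy. We then find how quickly it approaches the maximum. If the encoder may randomize, the shortfall under the worst normalized distortion measure is $k^{-(s/(2s-2)+o(1))k}$ for almost every source on $s$ letters. For $s\geq3$ the same holds with deterministic encoders. For every source, deterministic encoders make the shortfall exponentially small in $k$, and there is a binary source for which they cannot make it smaller than exponential.
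\end{abstract}

\section{Introduction}

This paper concerns the cipher system of Shannon \cite{Shannon} when the key is very short. Alice describes a source sequence to Bob over a public channel, and the two share a key that the eavesdropper, Eve, does not know. Following Yamamoto \cite{Yamamoto}, we judge the system by the least distortion with which Eve can reproduce the source. Schieler and Cuff \cite{SC12} proved that if the number of keys tends to infinity with the blocklength, however slowly, then Eve does no better than she would by ignoring the message. They deduced that a large constant number of keys comes close to this, and identified the tradeoff between key size and distortion as the remaining question. Their later paper \cite{SC14} gives a simple scheme with $n$ keys at blocklength $n$ and then turns to adversaries who observe the past of the source.

The quantitative results that we know for $k$ keys are polynomial in $1/k$. Tsai, Agarwal, Fragouli, and Diggavi \cite{Tsai} show, for a uniform source at blocklength one, that Eve's squared error can be brought within $O(k^{-2})$ of its maximum. Li and El Gamal \cite{LiElGamal} study the more demanding criterion of maximal correlation, for which the optimal order is $k^{-1/2}$. The scheme of \cite{SC12} leaves Eve with $k$ equally likely candidate sequences. For almost every source, this limits it to a polynomial rate under the worst distortion measure.

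We determine the optimal distortion for every number of keys, with deterministic and with randomized encoders. The theorem of \cite{SC12} is the case $k=\infty$. The answer shows that the candidates should in general \emph{not} be equally likely. With well-chosen probabilities, $k$ candidates do the work of about $k^{k/2}$ equally likely ones, and the constant $1/2$ in the exponent is optimal. Thus, for almost every source and a randomized encoder, coming within $\eps$ of maximal distortion under all normalized distortion measures takes
\[
\log_2\log(1/\eps)-\log_2\log\log(1/\eps)+O(1)
\]
bits of key, whereas equally likely candidates take $\Theta(\log(1/\eps))$ bits. Deterministic encoders do just as well whenever the source is nonlattice, which covers almost every source on three or more letters. We also show that this condition cannot simply be dropped.

\section{Problem Statement}

We use the model of \cite{SC12}. The source $X^n$ is i.i.d.\ with distribution $P$ on a finite alphabet $\Xcal$ of size $s\geq2$, and $P(x)>0$ for all $x$. The key $K$ is uniform on $\Kcal=\{1,\ldots,k(n)\}$ and independent of $X^n$. Alice sends $M=f(X^n,K)$ and Bob outputs $\hat X^n=g(M,K)$. Eve sees $M$ and knows $P$ and the code.

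\begin{defn}
An $(n,k(n),R)$ code is a pair of maps $f:\Xcal^n\times\Kcal\to\Mcal$ and $g:\Mcal\times\Kcal\to\Xcal^n$ with $|\Mcal|\leq2^{nR}$. We call such a code deterministic. In a randomized code, $f$ may also depend on randomness that is private to Alice and independent of $(X^n,K)$.
\end{defn}

Codes are defined to be deterministic in \cite{SC12}, while \cite{SC14} allows randomized encoders. Let $d:\Xcal\times\Zcal\to[0,\bar d\,]$ be a bounded distortion measure, where $\Zcal$ is any nonempty set.

\begin{defn}
Given $k(n)$ and $d$, the pair $(R,D)$ is achievable if some sequence of $(n,k(n),R)$ codes satisfies $\Pbb[\hat X^n\neq X^n]\to0$ and
\[
\liminf_{n\to\infty}\ \inf_{z^n:\Mcal\to\Zcal^n}\ \Ebb\Big[\frac1n\sum_{i=1}^n d(X_i,z_i(M))\Big]\geq D .
\]
\end{defn}

For a distribution $Q$ on $\Xcal$, put $\phi(Q)=\inf_z\sum_xQ(x)d(x,z)$. Eve's distortion without the message is $D_{\max}=\phi(P)$. We write $\|Q-Q'\|=\frac12\sum_x|Q(x)-Q'(x)|$ for variational distance, so that
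\begin{equation}\label{lip}
|\phi(Q)-\phi(Q')|\leq\bar d\,\|Q-Q'\|.
\end{equation}
A \emph{$q$-type} is a distribution on $\Xcal$ whose entries are multiples of $1/q$. The distance from a real number $t$ to the nearest integer is $\langle t\rangle$, and $\delta_x$ is the point mass at $x$. ``Almost every $P$'' refers to Lebesgue measure on the simplex.

\section{Main Results}

The tradeoff is described by the following object.

\begin{defn}
A $k$-lottery for $P$ consists of a probability vector $w=(w_1,\ldots,w_k)$ and a random vector $A=(A_1,\ldots,A_k)\in\Xcal^k$ in which every $A_j$ has distribution $P$. We call the indices $j$ slots, $w_j$ the weight of slot $j$, and $A_j$ its label. The posterior of the lottery is the random distribution
\[
Q_A(x)=\sum_{j=1}^k w_j\,1\{A_j=x\}.
\]
\end{defn}

The name comes from the jointly controlled lotteries of Aumann and Maschler \cite{AM}, which correspond to $Q_A\equiv P$. With equal weights, optimizing over $A$ is a coupling problem of the kind studied under the name of complete mixability \cite{WW}.

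Let $G$ be the multiplicative group generated by the ratios $P(x)/P(x')$, and let $\bar G$ be its closure in $(0,\infty)$. A lottery is \emph{admissible} if all ratios of its nonzero weights lie in $\bar G$. The source is \emph{nonlattice} if $\bar G=(0,\infty)$, and then every lottery is admissible. Almost every source with $s\geq3$ is nonlattice, but no binary source is. Define
\[
D_k=\max_{k\text{-lotteries}}\Ebb[\phi(Q_A)],\qquad
D_k^{\dt}=\max_{\text{admissible }k\text{-lotteries}}\Ebb[\phi(Q_A)],
\]
and $D_\infty=D_\infty^{\dt}=D_{\max}$. The maxima exist by compactness and are nondecreasing in $k$. As in \cite{SC12}, we leave aside the boundary rate $R=H(X)$.

\begin{thm}\label{thm:region}
Let $k(n)$ be any sequence of positive integers, let $k=\liminf_n k(n)\in\Nbb\cup\{\infty\}$, and let $R\neq H(X)$. Then $(R,D)$ is achievable by deterministic codes if and only if
\[
R>H(X)\quad\text{and}\quad D\leq D_k^{\dt}.
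\]
For randomized codes the same holds with $D_k$ in place of $D_k^{\dt}$.
\end{thm}

To measure the speed at which these values approach $D_{\max}$, let
\[
\Gamma_k=\min_{k\text{-lotteries}}\Ebb\|Q_A-P\|,
\]
and let $\Gamma_k^{\dt}$ be the minimum over admissible $k$-lotteries. Call $d$ \emph{normalized} if $|d(x,z)-d(x',z)|\leq1$ for all $x,x',z$. Then
\begin{equation}\label{worst}
\Gamma_k=\max_{d\text{ normalized}}(D_{\max}-D_k),\qquad
\Gamma_k^{\dt}=\max_{d\text{ normalized}}(D_{\max}-D_k^{\dt}).
\end{equation}
Indeed, a normalized $d$ satisfies $\phi(Q)\geq\phi(P)-\|Q-P\|$. Equality holds for all $Q$ when $z$ ranges over the subsets of $\Xcal$ and $d(x,z)=1+P(z)-1\{x\in z\}$.

The next theorem shows that $\Gamma_k$ is governed by rational approximation of $P$ with denominators near $k^{k/2}$. Let $\rho(N)$ be the least variational distance from $P$ to a $q$-type with $q\leq N$.

\begin{thm}\label{thm:rate}
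For every $s$ and $\eta>0$ there is a $k_0$ such that, whenever $\min_xP(x)\geq\eta$ and $k\geq k_0$,
\[
\rho\big((k+1)^{(k+s)/2}\big)\ \leq\ \Gamma_k\ \leq\ 2\rho\big((k/9)^{k/2}\big).
\]
If $P$ is nonlattice, the same bounds hold for $\Gamma_k^{\dt}$, which then equals $\Gamma_k$.
\end{thm}

\begin{cor}\label{cor}
\begin{enumerate}[(a)]
\item For every $P$, we have $\Gamma_k\leq k^{-(1/2-o(1))k}$.
\item For almost every $P$, we have $\Gamma_k=k^{-\left(\frac{s}{2s-2}+o(1)\right)k}$.
\item We have $\Gamma_k=0$ for some $k$ if and only if $P$ is rational. If $P$ has least common denominator $q$ and $\min_xP(x)\geq\eta$, the least such $k$ is $(2+o(1))\log q/\log\log q$ as $q\to\infty$ with $s$ and $\eta$ fixed.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) follows from $\rho(N)=O(1/N)$. Part (c) follows because $\Gamma_k$ is nonincreasing and $\rho(N)=0$ exactly when $P$ has a common denominator at most $N$.

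For (b), the Borel--Cantelli lemma shows that for almost every $P$ and every $\eps>0$ there is a $c>0$ with
\begin{equation}\label{bc}
\max_x\langle qP(x)\rangle\geq c\,q^{-1/(s-1)-\eps}\quad\text{for all }q\in\Nbb.
\end{equation}
Hence $\rho(N)\geq N^{-s/(s-1)-o(1)}$. Dirichlet's theorem \cite{Schmidt}, applied to $s-1$ of the entries of $P$, gives $q\leq N$ with $\max_x\langle qP(x)\rangle=O(N^{-1/(s-1)})$. By (\ref{bc}), this $q$ is at least $N^{1-o(1)}$. For large $N$ the integers nearest to the numbers $qP(x)$ sum to $q$, so $\rho(N)\leq N^{-s/(s-1)+o(1)}$. Both arguments of $\rho$ in Theorem~\ref{thm:rate} are $k^{(1/2+o(1))k}$, which gives (b).
\end{proof}

At the level of lotteries, the rationality criterion in (c) is known; see Kopp and Wiltshire-Gordon \cite{KWG}. What (c) adds is the number of slots.

Superexponential decay is also the exact behavior under squared error.

\begin{thm}\label{thm:mse}
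Let $\Xcal\subset\Zbb$, let $\Zcal$ be the real interval $[\min\Xcal,\max\Xcal]$, and let $d(x,z)=(x-z)^2$. For almost every $P$,
\[
D_{\max}-D_k=k^{-(3/2+o(1))k}.
\]
\end{thm}

The last theorem treats deterministic codes without the nonlattice assumption. Together with Corollary~\ref{cor}(a), it shows that private randomness can change the order of decay.

\begin{thm}\label{thm:det}
For every $P$ there is a $c>0$ such that $\Gamma_k^{\dt}\leq2^{-ck}$ for all large $k$. For the binary source with $P(1)/P(0)=(\sqrt5-1)/2$, we have $\Gamma_k^{\dt}=2^{-\Theta(k)}$.
\end{thm}

Before the proofs, we sketch why these results hold. By trying every key, Eve obtains $k$ candidate sequences, which we arrange as the columns of an array. Her posterior on the key assigns weights to the columns. Every column that matters has type close to $P$, so a random row of the array is nearly a lottery. This leads to Theorem~\ref{thm:region}. Under a deterministic encoder, the weight of a candidate is either zero or proportional to its source probability, which explains the role of $G$.

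If the nonzero weights are equal, the posterior has denominator at most $k$, and so $\Ebb\|Q_A-P\|\geq\rho(k)$. Unequal weights give larger denominators, as in Figure~\ref{fig}. The weights solve a linear system with coefficients $0$ and $\pm1$, so Hadamard's inequality limits the denominator to about $k^{k/2}$. Our main task is to reach every denominator nearly up to this limit while keeping the distribution of every label exactly right.

\begin{figure}[h]
\[
\begin{array}{r|cccc}
\text{weight}&1/5&1/5&1/5&2/5\\ \hline
&1&1&0&0\\
&1&0&1&0\\
&0&1&1&0\\
&0&0&0&1\\
&0&0&0&1
\end{array}
\]
\caption{A uniformly chosen row is a $4$-lottery for the binary source with $P(1)=2/5$. Each column has type $P$, and in each row the ones have total weight $2/5$. Thus four keys and a randomized encoder force $D_{\max}$ under every distortion measure. Equal weights would need five keys.}
\label{fig}
\end{figure}

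\section{Proof of Theorem~\ref{thm:region}}

We start with two lemmas. The first is the standard device of systematic sampling.

\begin{lemma}\label{lem:round}
Suppose that the coordinates of $v\in\Rbb^{\Xcal}$ have an integer sum. Then there is a random vector with mean $v$ and the same coordinate sum, whose coordinate $x$ is always $\lfloor v(x)\rfloor$ or $\lceil v(x)\rceil$. We call it a rounding of $v$.
\end{lemma}
\begin{proof}
Let $0=S_0,S_1,\ldots,S_s$ be the partial sums of $v$, and let $U$ be uniform on $[0,1)$. Take the coordinates $\lfloor S_i+U\rfloor-\lfloor S_{i-1}+U\rfloor$.
\end{proof}

The second lemma adapts von Neumann's method of extracting randomness \cite{vN}. The extraction has to be invertible, since Bob must recover the symbols that it uses.

\begin{lemma}\label{lem:extract}
Let $w$ be a positive probability vector whose ratios lie in $G$, and let $L\in\Nbb$ and $\eps>0$. For some $n_0$ there is a set of sequences in $\Xcal^{n_0}$ of probability at least $1-\eps$, and an injective map $X^{n_0}\mapsto(C,J,V)$ on this set, with the following property. Given that $X^{n_0}$ is in the set, $C$, $J$, and $V$ are independent, $J$ has distribution $w$, and $V$ is uniform on $\{1,\ldots,L\}$.
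\end{lemma}
\begin{proof}
Write $P(\sigma)$ for the probability of a word $\sigma$. By the definition of $G$, we have $w_j/w_1=P(\sigma_j)/P(\sigma_j')$ for some words $\sigma_j,\sigma_j'$ of equal length. For each $j$, concatenate $\sigma_j$ with all the $\sigma_i'$, $i\neq j$. The resulting words have a common length and probabilities proportional to $w_j$. By appending distinct suffixes from one large type class, we obtain distinct words $\sigma_{j,v}$, $1\leq v\leq L$, of a common length $t$, with $P(\sigma_{j,v})=cw_j$ for a constant $c>0$.

Cut $X^{n_0}$ into blocks of length $t$. If $n_0$ is a large multiple of $t$, then with probability at least $1-\eps$ some block is one of the $\sigma_{j,v}$. Let $\sigma_{J,V}$ be the first such block, and let $C$ be $X^{n_0}$ with this block replaced by a blank. The possible values of $C$ do not depend on $(J,V)$, and the probability of a triple is $w_j$ times a function of $C$.
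\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
We begin with the converse. For each key value Bob can output at most $2^{nR}$ sequences, so $R<H(X)$ is impossible. Eve can ignore the message, which settles the case $k=\infty$.

Let $k$ be finite, and consider the infinitely many $n$ with $k(n)=k$. Put
\[
p(m,j)=\Pbb[M=m,\ K=j,\ \hat X^n=X^n],\qquad p(m)=\sum_jp(m,j).
\]
Fix $m$ with $p(m)>0$, and let $w_j=p(m,j)/p(m)$. For a deterministic code, $p(m,j)$ is either $0$ or $P(g(m,j))/k$, so the ratios of nonzero weights lie in $G$.

Let $A=(g_i(m,1),\ldots,g_i(m,k))$ for a uniformly random time $i$. Given $M=m$ and correct decoding, the distribution of $X_i$ is $Q_A$. Let Eve respond to this distribution at each time. Her distortion, given $M=m$ and correct decoding, is then arbitrarily close to $\Ebb[\phi(Q_A)]$.

The distribution of $A_j$ is the type $T_{m,j}$ of $g(m,j)$. Applying a maximal coupling to each coordinate gives a vector $A'$ with $A_j'\sim P$ and $\Pbb[A_j'\neq A_j]=\|T_{m,j}-P\|$. Then $(w,A')$ is a $k$-lottery, and (\ref{lip}) gives
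\[
\Ebb[\phi(Q_A)]\leq D_k+\bar d\sum_jw_j\|T_{m,j}-P\|.
\]
Multiply by $p(m)$ and sum over $m$. Writing $T_{X^n}$ for the type of the source, we find that Eve's least distortion is at most
\[
D_k+\bar d\,\Ebb\|T_{X^n}-P\|+\bar d\,\Pbb[\hat X^n\neq X^n]=D_k+o(1).
\]
For a deterministic code the lotteries $(w,A')$ are admissible, so $D_k$ may be replaced by $D_k^{\dt}$.

We turn to achievability. Fix $R>H(X)$ and a lottery $(w,A)$ with finitely many slots, at most $\liminf k(n)$. Discard the slots of weight zero, and let $k$ now denote the number that remain. In the deterministic case we take the lottery to be admissible, and by continuity we may assume that its weight ratios lie in $G$. Fix a small $\eps>0$ and an integer $L\geq\eps^{-2}$. A deterministic encoder obtains $(C,J,V)$ from the first $n_0$ source symbols by Lemma~\ref{lem:extract}. A randomized encoder draws $J$ and $V$ itself, with $n_0=0$ and $C$ constant. Let $Y$ consist of the remaining $n'=n-n_0$ source symbols.

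Call an $n'$-type $T$ typical if $|T(x)-P(x)|\leq\eps P(x)$ for all $x$, and let $|T|$ be the size of its type class. For each typical $T$ we build an $n'\times k$ array. First include $\lfloor(1-\eps)n'\Pbb[A=a]\rfloor$ rows equal to $a$, for every $a\in\Xcal^k$. Each column then contains $x$ at most $(1-\eps)n'P(x)\leq n'T(x)$ times, so we can fill the other rows to give every column type $T$. The codebook for $T$ is a list of $L|T|$ copies of this array, each with its rows permuted independently and uniformly at random.

Suppose that $Y$ has typical type $T$. Alice finds the $V$th array in the list whose $J$th column is $Y$. With $I$ denoting its index, she sends
\[
M=(C,\ J\oplus K,\ T,\ I),
\]
where $\oplus$ is addition modulo $k(n)$. If any step fails, she sends a fixed error message. If $k(n)>n$, she first reduces $K$ modulo $k$ and adds modulo $k$. The reduced key is within variational distance $k/n$ of uniform, so treating it as uniform changes the distortion by $o(1)$.

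When no step fails, Bob recovers $J$ from the key, reads $Y$ from array $I$, finds $V$ by counting, and inverts the map of Lemma~\ref{lem:extract}. The number of messages is at most a polynomial in $n$ times the largest typical $|T|$. This is below $2^{nR}$ if $\eps$ is small and $n$ is large.

The number $N$ of arrays with a given sequence of type $T$ in a given column is binomial, with mean $L$ and variance at most $L$. Hence
\[
\Pbb[V>N]=\Ebb[(L-N)^+]/L\leq L^{-1/2}\leq\eps .
\]
For large $n$ we can therefore fix codebooks for which the total failure probability is at most $3\eps$.

To bound Eve's distortion, we compare with an idealized experiment, as is done for the likelihood encoder in \cite{SC14}. Draw $C$ conditioned on successful extraction, draw $T$ conditioned on being typical, and draw $I$ uniformly from the list for $T$. Independently draw $J\sim w$ and $K$, and let $Y$ be column $J$ of array $I$.

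In the real system, a successful outcome $(C,J,K,T,I)$ determines $V$ and $Y$, whose probabilities given $T$ are $1/L$ and $1/|T|$. Every successful outcome is thus at most as likely as it is in the idealized experiment. It follows that the two distributions of $(M,Y)$ are within $3\eps$ of each other.

In the idealized experiment $J$ is independent of $M$. The posterior of $Y_i$ is therefore $Q_a$, where $a$ is row $i$ of array $I$. Since $\phi\geq0$, Eve's distortion in the real system is at least
\[
(1-\eps)\Ebb[\phi(Q_A)]-3\eps\bar d-o(1).
\]
A diagonal argument, with $\eps\to0$ and the lottery approaching an optimal one, completes the proof when $\liminf k(n)$ is finite.

If $k(n)\to\infty$, we also let $k\to\infty$ in the diagonal argument. Take equal weights, and assign labels in uniformly random order with counts given by a rounding of $kP$. This lottery is admissible and has $\|Q_A-P\|\leq s/k$, so $D_k^{\dt}\to D_{\max}$.
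\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

Three more lemmas are needed. The first gives the converse.

\begin{lemma}\label{lem:vertex}
Let $\Pi\subset\Rbb^{k+s}$ be the set of pairs $(w',P')$ of probability vectors of lengths $k$ and $s$. Let $c_i$ be finitely many linear forms whose coefficient vectors are integral and have Euclidean length at most $H$, where $H^2\geq\max(k,s)$. For any $\lambda_i\geq0$, the function $\sum_i\lambda_i|c_i|$ attains its minimum on $\Pi$ at a rational point with common denominator at most $H^{k+s}$.
\end{lemma}
\begin{proof}
The hyperplanes $c_i=0$ cut $\Pi$ into polytopes on which the function is linear, so the minimum is attained at a vertex of one of them. Such a vertex solves $k+s$ independent equations. Each equation sets a form $c_i$ to zero, sets a coordinate to zero, or is one of the two normalizations. Now apply Cramer's rule and Hadamard's inequality.
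\end{proof}

The next lemma removes an error by using slots of geometrically decreasing weight.

\begin{lemma}\label{lem:ladder}
Let $Q$ be a distribution with entries at least $\eta$. Let $0<r<1$, $a>0$, $\ell\in\Nbb$, and let $N\geq1/(r\eta)$ be an integer. Let $e_0\in\Rbb^{\Xcal}$ be a random vector with mean zero, coordinate sum zero, and $\|e_0\|_\infty\leq a$. Take $N$ slots at each level $i=1,\ldots,\ell$. They can be labeled, jointly with $e_0$, so that every label has distribution $Q$ and
\[
\Big\|e_0+\sum_{i=1}^{\ell}ar^i(c_i-NQ)\Big\|_\infty<ar^\ell
\]
always holds. Here $c_i(x)$ is the number of slots at level $i$ with label $x$.
\end{lemma}
\begin{proof}
Suppose that $e_{i-1}$ has mean zero, coordinate sum zero, and norm at most $ar^{i-1}$. The vector $NQ-e_{i-1}/(ar^i)$ is then nonnegative and has sum $N$. Let $c_i$ be a rounding of it, and assign labels with these counts to level $i$ in uniformly random order. Since $\Ebb[c_i]=NQ$, each label has distribution $Q$. The vector $e_i=e_{i-1}+ar^i(c_i-NQ)$ is $ar^i$ times the rounding error. It has mean zero, sum zero, and norm less than $ar^i$.
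\end{proof}

The third lemma produces the large denominators. The use of Hadamard-type matrices to obtain zero-one systems with denominators near $k^{k/2}$ is known from Alon and V\~u \cite{AV}. The recent preprint \cite{Denom} realizes any prescribed denominator, at nearly optimal size, in a nonnegative solution of a zero-one system $Cx=\one$. It also uses quadratic characters, together with a digit-by-digit encoding that it credits to Shitov. A lottery needs more, because the numerators are prescribed and the label distributions must be corrected as well. We therefore give a direct construction that comes with a polynomial bound on its conditioning.

When slots carry residues modulo $q$, we call a set of slots \emph{null} if its residues sum to zero.

\begin{lemma}\label{lem:core}
Let $h\geq7$ be a prime with $h\equiv3\pmod 4$, let $B=(h+1)/4$, and let $B^{h-2}\leq q<B^{h-1}$. Given residues $\alpha_1,\ldots,\alpha_t$ modulo $q$, there is a null set $\Ccal$ of $2h+3(t+1)\lceil\log_2B\rceil+1$ slots, among which $t$ distinct slots carry $\alpha_1,\ldots,\alpha_t$, such that every $v\in\Rbb^{\Ccal}$ can be written as
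\begin{equation}\label{span}
v=\sum_{S\subseteq\Ccal\text{ null}}\lambda_S\one_S\qquad\text{with}\qquad\sum_S|\lambda_S|\leq\Lambda\|v\|_1 .
\end{equation}
Here $\Lambda=c_0(t+1)h^5$ for an absolute constant $c_0\geq1$.
\end{lemma}
\begin{proof}
For $0\leq i,j<h$, let $E_{ij}=1$ if $i-j$ is a nonzero square modulo $h$, and let $E_{ij}=0$ otherwise. This is Paley's design \cite{Paley}. Its row and column sums are $2B-1$, and
\begin{equation}\label{paley}
E^{\mathsf T}E=BI+(B-1)\one\one^{\mathsf T}.
\end{equation}
Take slots $a_0,\ldots,a_{h-1}$ with residues $u_i=B^i$ for $i\leq h-2$ and $u_{h-1}=-\sum_{i\leq h-2}B^i$. Take slots $b_0,\ldots,b_{h-1}$ with residue vector $-Eu$. The following sets are null, the last by (\ref{paley}):
\begin{equation}\label{null1}
\{a_0,\ldots,a_{h-1}\},\qquad
\{b_i\}\cup\{a_j:E_{ij}=1\}\ \ (i\leq h-1),\qquad
\{a_{i+1}\}\cup\{b_j:E_{ji}=1\}\ \ (i\leq h-3).
\end{equation}

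Represent the $\alpha$'s by integers in $[0,q)$, and put $L=\lceil\log_2B\rceil$. For each of the $t+1$ integers $\beta=q,\alpha_1,\ldots,\alpha_t$ we add $3L$ slots as follows. Write
\[
\beta=\sum_{i=0}^{h-2}\beta_iB^i,\quad 0\leq\beta_i<B,\qquad
\beta_i=\sum_{l=0}^{L-1}2^l\beta_{il},\quad\beta_{il}\in\{0,1\}.
\]
Set $z_L=0$ and $z_l=2z_{l+1}+\sum_i\beta_{il}B^i$, so that $z_0=\beta$. For $0\leq l<L$, add slots $p_l,p_l'$ with residue $z_l$ and a slot $\bar p_l$ with residue $-z_l$. The sets
\begin{equation}\label{null2}
\{p_l,\bar p_l\},\qquad\{p_l',\bar p_l\},\qquad
\{\bar p_l,p_{l+1},p_{l+1}'\}\cup\{a_i:\beta_{il}=1\}
\end{equation}
are null, where $p_L,p_L'$ are omitted. The slot $p_0$ carries $\beta$. In particular, $\{p_0\}$ is null when $\beta=q$. Finally, add one slot whose residue makes the whole set $\Ccal$ null.

Let $y\in\Rbb^{\Ccal}$ satisfy $|y(S)|\leq1$ for every null $S$, where $y(S)=\sum_{j\in S}y(j)$. We claim that $\|y\|_\infty\leq\Lambda$. Put $\xi_i=y(a_i)$ and $\zeta_i=y(b_i)$. By (\ref{null1}),
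\[
\Big|\sum_i\xi_i\Big|\leq1,\qquad\|\zeta+E\xi\|_\infty\leq1,\qquad|\xi_{i+1}+(E^{\mathsf T}\zeta)_i|\leq1\quad(i\leq h-3).
\]
With (\ref{paley}), these give $|\xi_{i+1}-B\xi_i|\leq(B-1)+(2B-1)+1<3B$. Dividing by $B$ and iterating downward from $h-2$, we obtain
\begin{equation}\label{geom}
|\xi_i-B^{i-(h-2)}\xi_{h-2}|\leq3(1+B^{-1}+\cdots)\leq6\qquad(0\leq i\leq h-2).
\end{equation}

For a given $\beta$, put $\gamma_l=-y(\bar p_l)$ and $\gamma_L=0$. By (\ref{null2}), both $y(p_l)$ and $y(p_l')$ are within $1$ of $\gamma_l$, and
\begin{equation}\label{horner}
\Big|\gamma_l-2\gamma_{l+1}-\sum_i\beta_{il}\xi_i\Big|\leq3 .
\end{equation}
Hence $|\gamma_0-\sum_i\beta_i\xi_i|\leq3\cdot2^L\leq6B$. For $\beta=q$ we also have $|\gamma_0|\leq2$, and substituting (\ref{geom}) gives
\[
qB^{-(h-2)}|\xi_{h-2}|\leq2+6B+6hB .
\]
Since $q\geq B^{h-2}$, it follows that $\xi_i=O(h^2)$ for all $i\leq h-2$. Then $\xi_{h-1}$ and all the $\zeta_i$ are $O(h^3)$. By (\ref{horner}), all the $\gamma_l$ are $O(h^4)$, for every $\beta$. The value of $y$ on the last slot is $O((t+1)h^5)$, because $|y(\Ccal)|\leq1$. This proves the claim.

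By homogeneity, $\max_{S\text{ null}}|y(S)|\geq\|y\|_\infty/\Lambda$ for all $y$. The left side is the support function of the convex hull of the vectors $\pm\one_S$. The right side is the support function of the $\ell_1$ ball of radius $1/\Lambda$. The hull therefore contains the ball, which gives (\ref{span}).
\end{proof}

We can now make precise the sense in which $k$ slots imitate $(k/9)^{k/2}$ slots of equal weight.

\begin{prop}\label{prop}
For every $s$ and $\eta>0$, the following holds for all sufficiently large $k$. Let $q\leq(k/9)^{k/2}$, and let $\tilde P$ be a random $q$-type that takes at most $2^s$ values, all with entries at least $\eta$. Then there is a $k$-lottery for $\Ebb[\tilde P]$ whose posterior has the same distribution as $\tilde P$.
\end{prop}
\begin{proof}
We construct one weight vector and, for each value $Q$ of $\tilde P$, a random labeling in which every label has distribution $Q$ and the posterior is always $Q$. Drawing $\tilde P$ and then using the corresponding labeling proves the proposition. Implied constants depend only on $s$ and $\eta$.

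Let $h\equiv3\pmod4$ be a large prime with $q\leq B^{h-2}$, where $B=(h+1)/4$. We choose $h$ at the end. After replacing $q$ by a multiple, we may assume that $B^{h-2}\leq q<B^{h-1}$. Let $N=\lceil2/\eta\rceil$, let $W_0$ be the power of two in $[3h,6h)$, and put $W=W_0+N(W_0-1)$. For each value $Q$, define the residues
\[
\tau_Q(x)=qWQ(x)\bmod q ,
\]
which sum to zero over $x$. Fix a letter $x_0$.

\emph{The weights.} Let $t$ be the number of pairs $(Q,x)$ with $x\neq x_0$. The quantities $|\Ccal|$ and $\Lambda$ in Lemma~\ref{lem:core} depend only on $h$ and $t$, so we may define $\ell=\lceil\log_2(4|\Ccal|\Lambda/\eta)\rceil=O(\log h)$. Apply the lemma to the $t$ residues $2^\ell\tau_Q(x)$. In addition, for each $(Q,x)$ and each level $0\leq i<\ell$, take $N$ pairs of slots. Each pair has a plus slot with residue $2^i\tau_Q(x)$ and a minus slot with residue $-2^i\tau_Q(x)$.

Give a slot with residue $u\in\{0,\ldots,q-1\}$ the weight $u/q$. The slots so far form a null set of size $2h+O(\log h)$, so their total weight is an integer below $3h$. Add one filler slot of integer weight to make the total $W_0$. Finally, add $N$ correcting slots of each of the weights $W_0/2,W_0/4,\ldots,1$. There are now $2h+O(\log h)$ slots of total weight $W$, and dividing by $W$ gives a probability vector.

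\emph{Labeling the pairs.} Fix a value $Q$ and write $\tau=\tau_Q$. Draw $\Sigma\in\{0,\ldots,\ell\}$ with $\Pbb[\Sigma=i]=2^{-i-1}$ for $i<\ell$ and $\Pbb[\Sigma=\ell]=2^{-\ell}$. Then
\begin{equation}\label{balance}
\Pbb[\Sigma=i]=\Pbb[\Sigma>i]=2^{-i-1}\qquad(i<\ell).
\end{equation}
For each $x\neq x_0$ and each $i\leq\min(\Sigma,\ell-1)$, choose one of the $N$ pairs of $(Q,x)$ at level $i$ uniformly at random, and split it as follows. If $i=\Sigma$, its plus slot gets the label $x$ and its minus slot gets $x_0$. If $i<\Sigma$, the labels are reversed.

Every pair that is not split gets a common label on its two slots. By (\ref{balance}), a given pair of $(Q,x)$ at level $i$ is split in each of the two ways with probability $\theta=2^{-i-1}/N\leq\eta/4$. When it is not split, we draw its common label from the distribution
\[
(Q-\theta\delta_x-\theta\delta_{x_0})/(1-2\theta).
\]
Both of its labels then have distribution $Q$. The filler slot, and the pairs that belong to other values of $\tilde P$, get labels drawn from $Q$.

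\emph{Labeling $\Ccal$.} If $\Sigma=\ell$, then for each $x\neq x_0$ give the label $x$ to the slot designated for $2^\ell\tau_Q(x)$, and give the label $x_0$ to the rest of $\Ccal$. Call this labeling $a^*$. If $\Sigma<\ell$, we will use a random labeling in which each letter occupies a null set and slot $j$ has the distribution
\[
\mu_j=(Q-2^{-\ell}\delta_{a^*_j})/(1-2^{-\ell}).
\]
Every label in $\Ccal$ then has overall distribution $Q$.

To construct this labeling, note that $\sum_j\|\mu_j-Q\|_1\leq4|\Ccal|2^{-\ell}\leq\eta/\Lambda$. By (\ref{span}), there are coefficients $\lambda_{x,S}$, for $x\neq x_0$ and null $S$, with
\[
\mu_j(x)-Q(x)=\sum_{S\ni j}\lambda_{x,S},\qquad\sum_{x,S}|\lambda_{x,S}|\leq\eta .
\]
Start with the random labeling that gives all of $\Ccal$ a single label drawn from $Q$. For each $(x,S)$ make the following change.
\begin{itemize}
\item If $\lambda_{x,S}>0$, move probability $\lambda_{x,S}$ from the constant labeling $x_0$ to the labeling that is $x$ on $S$ and $x_0$ elsewhere.
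\item If $\lambda_{x,S}<0$, move probability $|\lambda_{x,S}|$ from the constant labeling $x$ to the labeling that is $x_0$ on $S$ and $x$ elsewhere.
\end{itemize}
At most $\eta$ is moved in all, so no probability becomes negative. Slot $j$ now has distribution $\mu_j$. Each letter occupies a null set, since $S$ and $\Ccal\setminus S$ are both null.

\emph{Labeling the correcting slots.} For $x\neq x_0$, the residues of the slots labeled $x$ so far sum to
\[
2^\Sigma\tau(x)-\sum_{i<\Sigma}2^i\tau(x)=\tau(x).
\]
The first term comes from a pair if $\Sigma<\ell$ and from $\Ccal$ if $\Sigma=\ell$. Since all the residues together sum to zero, those labeled $x_0$ sum to $\tau(x_0)$. Let $U(x)$ be the unnormalized weight labeled $x$ so far. We have shown that $U-WQ$ is an integer vector.

The vector $e_0=U-W_0Q$ has mean zero, coordinate sum zero, and norm at most $W_0$. Label the correcting slots by Lemma~\ref{lem:ladder}, with $a=W_0$, $r=1/2$, and $\log_2W_0$ levels. If $F(x)$ is the weight of the correcting slots labeled $x$, the lemma gives $\|U+F-WQ\|_\infty<1$. This vector is integral, so it is zero. The posterior $(U+F)/W$ is therefore exactly $Q$.

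\emph{The choice of $h$.} We have used at most $2h+c_1\ln h$ slots, for some $c_1=c_1(s,\eta)$. The number of primes up to $y$ that are $3$ modulo $4$ is $\frac12\mathrm{Li}(y)+O(ye^{-c\sqrt{\ln y}})$ for some $c>0$ \cite{Davenport}. For large $y$ there is thus such a prime in $[y-y/\ln^2y,\,y]$. Take $h$ to be one for $y=(k-c_1\ln k)/2$. Then at most $k$ slots are used, and the rest get weight zero. Moreover,
\[
(h-2)\ln B=\frac k2\big(\ln(k/8)+o(1)\big),
\]
so $B^{h-2}\geq(k/9)^{k/2}$ for large $k$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For the lower bound, let $k\geq s$ and let $(w,A)$ attain $\Gamma_k$. Keep $A$ fixed, and consider the function
\[
\Phi(w',P')=\frac12\sum_{a,x}\Pbb[A=a]\,\Big|\sum_jw_j'1\{a_j=x\}-P'(x)\Big|
\]
on $\Pi$. We have $\Phi(w,P)=\Gamma_k$. By Lemma~\ref{lem:vertex}, $\Phi$ has a minimizer $(w',P')$ with denominator at most $(k+1)^{(k+s)/2}$. Every label has distribution $P$, so $\Ebb\sum_jw_j'1\{A_j=x\}=P(x)$. Jensen's inequality now gives
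\[
\|P-P'\|\leq\Phi(w',P')\leq\Gamma_k .
\]

For the upper bound, put $N=(k/9)^{k/2}$, and let a $q$-type with $q\leq N$ attain $\rho(N)$. After replacing $q$ by a multiple, we may assume that $N/2<q\leq N$. Let $q\tilde P$ be a rounding of $qP$. Then $\tilde P$ has mean $P$ and takes at most $2^s$ values, whose entries are at least $\eta/2$ when $k$ is large. A rounding of a number with fractional part $\theta$ has mean absolute error $2\theta(1-\theta)\leq2\langle\theta\rangle$. Proposition~\ref{prop} therefore gives
\[
\Gamma_k\leq\Ebb\|\tilde P-P\|\leq\sum_x\frac{\langle qP(x)\rangle}{q}\leq2\rho(N).\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:mse} and \ref{thm:det}}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
After translating and scaling, we may assume that $0\in\Xcal$ and that the elements of $\Xcal$ have greatest common divisor $1$. Let $\mu=\Ebb[X]$. Here $\phi(Q)$ is the variance of $Q$, so
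\[
D_{\max}-D_k=\min_{k\text{-lotteries}}\Ebb\Big[\Big(\sum_jw_jA_j-\mu\Big)^2\Big].
\]
Since $\mu$ is a nonconstant affine function of $P$, the Borel--Cantelli lemma shows that for almost every $P$ and every $\eps>0$ there is a $c>0$ with
\begin{equation}\label{bc2}
\langle q\mu\rangle\geq c\,q^{-1-\eps}\quad\text{for all }q\in\Nbb .
\end{equation}

For the converse, let $(w,A)$ be optimal. For $a\in\Xcal^k$, define the form $c_a(w',P')=\sum_jw_j'a_j-\sum_xxP'(x)$. Apply Lemma~\ref{lem:vertex} with $H=O(\sqrt k)$ and $\lambda_a=1/(|c_a(w,P)|+\delta)$, where $\delta>0$. The objective is at most $s^k$ at $(w,P)$. The lemma allows only finitely many points, so by letting $\delta\to0$ we obtain a point $(w',P')$ with denominator $q\leq k^{(1/2+o(1))k}$ such that
\[
|c_a(w',P')|\leq s^k|c_a(w,P)|\quad\text{for all }a .
\]
The random variable $Y=c_A(w',P')$ is a multiple of $1/q$, and its mean differs from $\mu$ by a multiple of $1/q$. Hence
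\[
s^{2k}(D_{\max}-D_k)\geq\Ebb[Y^2]\geq\frac{\Ebb|Y|}{q}\geq\frac{\langle q\mu\rangle}{q^2}.
\]
By (\ref{bc2}), $D_{\max}-D_k\geq k^{-(3/2+o(1))k}$.

For achievability, put $N=(k/9)^{k/2}$. Dirichlet's theorem gives $q\leq N$ with $\langle q\mu\rangle\leq1/N$, and (\ref{bc2}) forces $q\geq N^{1-o(1)}$. The map $v\mapsto\sum_xxv(x)$ sends the lattice of integer vectors with coordinate sum zero onto $\Zbb$. This lattice thus has a basis $v_1,\ldots,v_{s-1}$ whose images are $1,0,\ldots,0$. Write
\[
qP=q\delta_0+\sum_it_iv_i ,
\]
so that $t_1=q\mu$. Round each $t_i$ to an adjacent integer without bias, and call the resulting vector $q\tilde P$. Then $\tilde P$ has mean $P$, takes at most $2^{s-1}$ values, and is within $O(1/q)$ of $P$. For large $k$, Proposition~\ref{prop} applies and gives a lottery with
\[
\Ebb\Big[\Big(\sum_jw_jA_j-\mu\Big)^2\Big]=\mathrm{Var}\Big(\sum_xx\tilde P(x)\Big)\leq\frac{\langle q\mu\rangle}{q^2}\leq N^{-3+o(1)}.\qedhere
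\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We first prove the lower bound for the binary source. Let $r=(\sqrt5-1)/2$, so that $\bar G=\{r^i:i\in\Zbb\}$. Take an admissible $k$-lottery and discard its zero weights. The others have the form $w_j=r^{n_j}/W$, where the $n_j$ are integers with minimum $0$, and $W\leq k$. Let $\theta_j=1$ if $A_j=1$ and $\theta_j=-r$ otherwise. Since $P(1)=r/(1+r)$,
\begin{equation}\label{gold}
\|Q_A-P\|=\frac{|\sum_j\theta_jr^{n_j}|}{(1+r)W}\geq\frac1{2k}\Big|\sum_j\theta_jr^{n_j}\Big| .
\end{equation}
We have $\sum_{i\in\Zbb}r^{|i|}<5$. By averaging, some integer $N\in[1,20k]$ satisfies $\sum_jr^{|n_j-N|}\leq1/4$. Put
\[
F=\sum_{j:\,n_j<N}\theta_jr^{n_j-N},\qquad F_0=\sum_{j:\,n_j<N}r^{n_j-N}.
\]
Both lie in the ring $\Zbb[r]$, because $1/r=1+r$. Let $u\mapsto u^*$ be the conjugation of this ring, given by $r^*=-1/r$. For $u\neq0$ the product $uu^*$ is a nonzero integer.

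By the choice of $N$, we have $|F^*|\leq1/(4r)<1/2$. If $F\neq0$, it follows that $|F|\geq2$, and hence
\[
\Big|\sum_j\theta_jr^{n_j}\Big|\geq r^N(2-1/4)\geq r^N .
\]
Next, $0<F_0\leq kr^{-N}$, so $|F_0^*|\geq r^N/k$. All the $\theta_j^*$ have the same mean, $P(1)+P(0)/r\geq1$. Therefore
\[
\Pbb[F\neq0]\geq|\Ebb[F^*]|\geq|F_0^*|\geq r^N/k .
\]
With (\ref{gold}), this gives $\Gamma_k^{\dt}\geq r^{40k}/(2k^2)$.

It remains to prove the upper bound for every $P$. If $P$ is uniform, take $s$ slots of equal weight and label them by a uniformly random permutation of $\Xcal$. This gives $\Gamma_s^{\dt}=0$.

Otherwise, choose $r\in G$ with $r<1$, and put $\eta=\min_xP(x)$, $N=\lceil1/(r\eta)\rceil$, and $\ell=\lfloor k/N\rfloor$. For $k\geq N$, apply Lemma~\ref{lem:ladder} with $Q=P$, $a=1$, and $e_0=0$, giving the slots at level $i$ the weight $r^i$. Their total weight is at least $Nr\geq s$. After normalizing, we obtain an admissible lottery with $\|Q_A-P\|\leq r^\ell$.
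\end{proof}

\section{Conclusion}

For an i.i.d.\ source, the distortion that $k$ keys can force on an eavesdropper is the value of an optimization over $k$ weighted copies of one source letter. Unequal weights are essential. With a randomized encoder or a nonlattice source, they make the shortfall from maximal distortion superexponentially small in $k$, and we have found the exact exponent for almost every source. For deterministic encoders and lattice sources, Theorem~\ref{thm:region} still gives the exact tradeoff, but we have not determined its order of decay for a general such source. Like those of \cite{SC12}, these guarantees concern expected distortion against an eavesdropper who sees only the message. She can always list the $k$ candidate sequences, so the guarantees are vulnerable to disclosure of source symbols \cite{SC14}.

\end{document}
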